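\documentclass[10pt,journal,letterpaper,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Robustness of Spectral Coordinates under Compressed, Incomplete and Inaccurate Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
Spectral clustering represents a data set by the top $k$ eigenvectors of an affinity matrix $A$. The main theorem of Hunter and Strohmer states that, if $A$ has an eigengap $\alpha$ and is replaced by $\tilde A$, these coordinates move by at most $(1+\sqrt2)\|A-\tilde A\|_F/\alpha$, up to an orthogonal transform. We prove this in a few lines, in the Frobenius norm and with the optimal constant $2$. The matrix that takes one eigenbasis to the other has two off-diagonal blocks of equal norm. We bound each block entry by entry and add the two bounds, after which the perturbed eigenvalues can be discarded. No perturbation theorem, variational principle or curvature estimate is used. The same computation removes the number of data points from the error bounds for compressed sensing and matrix completion.
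\end{abstract}}

\maketitle
\IEEEdisplaynotcompsoctitleabstractindextext

\section{Introduction}
\IEEEPARstart{C}{lustering} often has to be carried out on data that were never observed exactly. A signal may be known only through a few random measurements, and an image may have most of its pixels filled in by an algorithm. Spectral clustering sees such errors as a perturbation of an $N\times N$ affinity matrix, so its reliability depends on how far the leading eigenvectors of that matrix can move.

Hunter and Strohmer \cite{HS} addressed this question for any number $k$ of clusters. Let $V_k$ and $\tilde V_k$ hold the top $k$ eigenvectors of the exact matrix $A$ and the perturbed matrix $\tilde A$. Their main theorem \cite[Theorem 5]{HS} states that if the eigenvalues of $A$ satisfy $\lambda_k-\lambda_{k+1}\ge\alpha>0$ and $\lambda_k\ge\alpha$, then
\begin{equation}\label{eq:HS}
\|\tilde V_k-V_kQ\|_2\le\frac{1+\sqrt2}{\alpha}\,\|A-\tilde A\|_F
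\end{equation}
for some orthogonal $Q$. The perturbation need not be small, and nothing is assumed about the spectrum of $\tilde A$. Their guarantees for compressed and incomplete data are applications of \eqref{eq:HS}.

We give a proof of \eqref{eq:HS} whose only prerequisites are the spectral theorem and the polar decomposition. It gives the constant $2$, bounds the Frobenius norm on the left, and does not need $\lambda_k\ge\alpha$. This stronger inequality already follows from work of Vu and Lei \cite{VL}. Our contribution is the simpler argument.

Section~\ref{sec:back} sets up notation and reviews the existing proofs. Section~\ref{sec:main} contains the complete proof of the main theorem. Section~\ref{sec:meas} applies it to compressed sensing and matrix completion. Section~\ref{sec:ex} shows on a set of four points that the constant $2$ cannot be lowered.

\section{Background}\label{sec:back}
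\subsection{Spectral Coordinates}
Given points $x_1,\dots,x_N\in\mathbb R^n$ and a bandwidth $\sigma>0$, put
\begin{equation}\label{eq:A}
d_{ij}=\|x_i-x_j\|_2,\qquad W_{ij}=e^{-d_{ij}^2/(2\sigma)},\qquad D_i=\sum_j W_{ij},\qquad A_{ij}=\frac{W_{ij}}{\sqrt{D_iD_j}}.
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $A$, and let $V=[v_1,\dots,v_N]$ be an orthogonal matrix of corresponding eigenvectors. Fix $1\le k<N$ and write $V_k=[v_1,\dots,v_k]$. The $i^{th}$ row $v(i)$ of $V_k$ gives the spectral coordinates of $x_i$, and the points are grouped using these rows \cite{SM,NJW}.

A tilde marks the same objects for perturbed points $\tilde x_i$, or for any perturbed symmetric matrix $\tilde A$. If an eigenvalue is repeated, any orthonormal choice of eigenvectors is allowed. For matrices, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

\subsection{Earlier perturbation arguments}
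The $\sin\Theta$ theorem of Davis and Kahan \cite{DK} compares the two eigenspaces in terms of a \emph{mixed} gap, such as $\tilde\lambda_k-\lambda_{k+1}$. The difficulty in \eqref{eq:HS} is to work with the gap of $A$ alone.

Let $P=V_kV_k^T$ and $\tilde P=\tilde V_k\tilde V_k^T$. The proof in \cite{HS} substitutes the gap of $A$ for the mixed gap to obtain $\|P-\tilde P\|_F\le\sqrt2\,\|A-\tilde A\|_F/\alpha$ \cite[Corollary 4]{HS}. This intermediate inequality can fail, as Section~\ref{sec:ex} shows. Yu, Wang and Samworth \cite{YWS} control the movement of the eigenvalues by the Weyl and Hoffman--Wielandt inequalities. Their result also covers interior groups of eigenvalues, but its constant $2\sqrt2$ is too large for \eqref{eq:HS}.

The simplest earlier proof of \eqref{eq:HS} that we know is the variational argument of Vu and Lei \cite[Lemma 4.2, Corollary 4.1 and Proposition 2.2]{VL}; see also Rei\ss{} and Wahl \cite{RW}. It runs
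\begin{equation}\label{eq:VL}
\frac\alpha2\|P-\tilde P\|_F^2\le\tr\big(A(P-\tilde P)\big)\le\tr\big((A-\tilde A)(P-\tilde P)\big)\le\|A-\tilde A\|_F\|P-\tilde P\|_F.
\end{equation}
The first step is their curvature lemma, which needs a separate proof, and the second is Ky Fan's maximum principle for $\tilde A$. One then solves for $\|P-\tilde P\|_F$, expresses it through the canonical angles, and aligns the two bases. Our proof keeps the alignment step. It replaces the curvature lemma, the maximum principle and the passage through projections by the sum of two entrywise bounds.

The individual ingredients are classical. Identity \eqref{eq:entry} below underlies both the Hoffman--Wielandt inequality \cite{HW} and the Frobenius norm $\sin\Theta$ theorem, and each half of \eqref{eq:two} is an elementary case of the latter. Identity \eqref{eq:equal} and the alignment step \eqref{eq:align} are standard, and both are used in \cite{VL}. Both mixed gaps occur in the symmetric $\sin\Theta$ theorem \cite[Proposition 6.1]{DK}, which assumes a positive lower bound on each. Lutzeyer and Walden \cite[Theorem 3]{LW} use the larger of the two, which here would again give the constant $2\sqrt2$. What we do differently is to add them.

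\section{Robustness of the Top $k$ Eigenvectors}\label{sec:main}
The results of this section do not depend on the special form \eqref{eq:A}.

\begin{theorem}\label{thm:main}
Let $A$ and $\tilde A$ be real symmetric $N\times N$ matrices, and suppose that $\lambda_k-\lambda_{k+1}\ge\alpha>0$. Then there is an orthogonal $k\times k$ matrix $Q$ such that
\[
\|\tilde V_k-V_kQ\|_2\le\|\tilde V_k-V_kQ\|_F\le\frac2\alpha\,\|A-\tilde A\|_F .
\]
\end{theorem}

\begin{IEEEproof}
The entries of $C=V^T\tilde V$ and $G=V^T(A-\tilde A)\tilde V$ satisfy
\begin{equation}\label{eq:entry}
g_{ij}=v_i^TA\tilde v_j-v_i^T\tilde A\tilde v_j=(\lambda_i-\tilde\lambda_j)\,c_{ij}.
\end{equation}
Split both matrices into blocks after the $k^{th}$ row and column. The rows and columns of $C$ are unit vectors, so its two off-diagonal blocks have the same norm $b$:
\begin{equation}\label{eq:equal}
b^2=\|C_{12}\|_F^2=k-\|C_{11}\|_F^2=\|C_{21}\|_F^2 .
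\end{equation}
Reading \eqref{eq:entry} first for $i\le k<j$ and then for $j\le k<i$ gives
\begin{equation}\label{eq:two}
(\lambda_k-\tilde\lambda_{k+1})\,b\le\|G_{12}\|_F,\qquad
(\tilde\lambda_k-\lambda_{k+1})\,b\le\|G_{21}\|_F,
\end{equation}
each inequality being trivial if its left side is negative. Add them. Since $\tilde\lambda_k\ge\tilde\lambda_{k+1}$,
\begin{equation}\label{eq:sum}
\alpha b\le\|G_{12}\|_F+\|G_{21}\|_F\le\sqrt2\,\|G\|_F=\sqrt2\,\|A-\tilde A\|_F .
\end{equation}
Finally, take a polar decomposition $C_{11}=V_k^T\tilde V_k=QH$. The eigenvalues of $H$ lie in $[0,1]$ because $\|C_{11}\|_2\le1$. Hence
\begin{equation}\label{eq:align}
\|\tilde V_k-V_kQ\|_F^2=2k-2\tr H\le2k-2\tr H^2=2b^2,
\end{equation}
and \eqref{eq:sum} completes the proof.
\end{IEEEproof}

Since $2<1+\sqrt2$, this proves \eqref{eq:HS}. For Hermitian matrices, the same proof with conjugate transposes gives a unitary $Q$. The next corollary contains the bound on individual data points in \cite[Corollary 6]{HS}, together with the operator norm bound of \cite{YWS} for leading eigenvectors.

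\begin{corollary}\label{cor:rows}
Under the hypotheses of Theorem~\ref{thm:main}, let $Q$ be any orthogonal matrix minimizing $\|\tilde V_k-V_kQ\|_F$. Then, for every $i$,
\[
\|\tilde v(i)-v(i)Q\|_2\le\|\tilde V_k-V_kQ\|_F\le\frac2\alpha\min\Big\{\|A-\tilde A\|_F,\ \sqrt{2k}\,\|A-\tilde A\|_2\Big\}.
\]
\end{corollary}

\begin{IEEEproof}
The Frobenius norm of a matrix dominates the norm of each row, and a minimizer does at least as well as the matrix in \eqref{eq:align}. This gives the first bound. For the second, $G_{12}$ has $k$ rows and $G_{21}$ has $k$ columns, so each has Frobenius norm at most $\sqrt k\,\|G\|_2$. The first inequality in \eqref{eq:sum} then gives $\alpha b\le2\sqrt k\,\|A-\tilde A\|_2$.
\end{IEEEproof}

\section{Perturbation from Compressed and Incomplete Data}\label{sec:meas}
We now derive the applications in \cite{HS}. Throughout this section $A$ and $\tilde A$ have the form \eqref{eq:A}, the gap satisfies $\lambda_k-\lambda_{k+1}\ge\alpha>0$, and $Q$ is as in Corollary~\ref{cor:rows}. We fix $0<\epsilon<1$ and let $R=\max_{i,j}d_{ij}>0$ be the diameter of the data.

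\subsection{Perturbation of the affinity matrix from errors in the distances}
Both kinds of measurement error are covered by one statement. Its first step, a multiplicative comparison of the weights, is taken from the proof of \cite[Theorem 8]{HS}. Keeping that comparison in relative form is what removes the factor $N$.

\begin{theorem}\label{thm:dist}
Suppose that $|\tilde d_{ij}^{\,2}-d_{ij}^2|\le2\sigma\epsilon/3$ for all $i,j$. Then $|\tilde A_{ij}-A_{ij}|\le\epsilon A_{ij}\le\epsilon$ and $\|A-\tilde A\|_2\le\epsilon$. Consequently, for every $i$,
\begin{equation}\label{eq:final}
\|\tilde v(i)-v(i)Q\|_2\le\|\tilde V_k-V_kQ\|_F\le\frac{2\sqrt{2k}\,\epsilon}{\alpha}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
All the ratios $\tilde W_{ij}/W_{ij}$ lie in $[e^{-\epsilon/3},e^{\epsilon/3}]$, and therefore so do the ratios $\tilde D_i/D_i$. Thus
\[
1-\epsilon\le e^{-2\epsilon/3}\le\tilde A_{ij}/A_{ij}\le e^{2\epsilon/3}\le2^\epsilon\le1+\epsilon .
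\]
Also $A_{ij}\le1$, since $W_{ij}\le1$ and every $D_i\ge1$. For a unit vector $z$,
\[
|z^T(A-\tilde A)z|\le\epsilon\sum_{i,j}W_{ij}\frac{|z_i||z_j|}{\sqrt{D_iD_j}}\le\frac\epsilon2\sum_{i,j}W_{ij}\Big(\frac{z_i^2}{D_i}+\frac{z_j^2}{D_j}\Big)=\epsilon .
\]
Hence $\|A-\tilde A\|_2\le\epsilon$, and Corollary~\ref{cor:rows} gives \eqref{eq:final}.
\end{IEEEproof}

As $\sqrt{2k}\le N$, inequality \eqref{eq:final} implies the bound $(1+\sqrt2)N\epsilon/\alpha$ that appears in \cite[Theorems 11 and 15]{HS}.

\subsection{Perturbation from compressed sensing measurements}
\begin{definition}
A matrix $\Phi$ has the \textbf{restricted isometry property} (RIP) with parameters $(r,\delta)$ if $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ whenever $x$ has at most $r$ nonzero entries.
\end{definition}

We quote one standard fact \cite[Theorem 9.2]{FR}. There is an absolute constant $c$ such that, for $\delta,\beta\in(0,1)$ and $1\le r\le n$, an $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries has the RIP with parameters $(r,\delta)$ with probability at least $1-\beta$, provided that
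\begin{equation}\label{eq:m}
m\ge c\,\delta^{-2}\big(r\log(en/r)+\log(2/\beta)\big).
\end{equation}

\begin{theorem}\label{thm:CS}
Let the $x_i$ be $s$-sparse and let $\tilde x_i=\Phi x_i$. Put $r=\min\{2s,n\}$, and let $\delta\in(0,1)$ satisfy $\delta\le\sigma\epsilon/(2R^2)$. If $\Phi$ has the RIP with parameters $(r,\delta)$, then \eqref{eq:final} holds. In particular, it holds with probability at least $1-\beta$ for a Gaussian matrix as above whose number of rows satisfies \eqref{eq:m}.
\end{theorem}

\begin{IEEEproof}
Each $x_i-x_j$ is $r$-sparse, so $|\tilde d_{ij}^{\,2}-d_{ij}^2|\le\delta R^2\le\sigma\epsilon/2$. Apply Theorem~\ref{thm:dist}.
\end{IEEEproof}

Treating $R^2/\sigma$ as a constant, as in \cite{HS}, we see that $m=O(\epsilon^{-2}s\log(en/s))$ measurements suffice with high probability. By rotation invariance, the Gaussian statement also holds for data that are sparse in any fixed orthonormal basis of $\mathbb R^n$.

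\subsection{Perturbation from matrix completion}
Let $X$ have rows $x_i$, and let its reconstruction $\tilde X$ have rows $\tilde x_i$. Matrix completion enters \cite{HS} only through the high probability estimate $\|\tilde X-X\|_F\le\gamma$ of Cand\`es and Plan \cite{CP}. There $\gamma=4\sqrt{(2+p)\min(N,n)/p}\,\nu+2\nu$, where $p$ is the fraction of entries observed and $\nu$ bounds the Frobenius norm of the noise. The next theorem is deterministic, so it applies whenever this or any other such estimate holds.

\begin{theorem}\label{thm:MC}
Suppose that $\|\tilde X-X\|_F\le\gamma\le\sigma\epsilon/(8R)$. Then \eqref{eq:final} holds if $k\ge2$. It also holds for $k=1$ if $\gamma\le R$.
\end{theorem}

\begin{IEEEproof}
For $i\ne j$ we have $|\tilde d_{ij}-d_{ij}|\le\|\tilde x_i-x_i\|_2+\|\tilde x_j-x_j\|_2\le\sqrt2\,\gamma$. If $\gamma\le R$, then
\[
|\tilde d_{ij}^{\,2}-d_{ij}^2|\le\sqrt2\,\gamma\,(2R+\sqrt2\,\gamma)\le5\gamma R\le\tfrac58\sigma\epsilon,
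\]
and Theorem~\ref{thm:dist} applies.

Now let $\gamma>R$ and $k\ge2$. Then $R^2<\sigma\epsilon/8$, so we may use Theorem~\ref{thm:dist} to compare the data with $N$ coincident points. This gives $\|A-\mathbf 1\mathbf 1^T/N\|_2\le\epsilon$, where $\mathbf 1$ is the vector of ones. Hence $\lambda_N\ge-\epsilon$, and testing on a unit vector in the span of $v_1,v_2$ that is orthogonal to $\mathbf 1$ gives $\lambda_2\le\epsilon$. Therefore $\alpha\le2\epsilon$, and the right side of \eqref{eq:final} is at least $\sqrt{2k}$. By \eqref{eq:align}, $\|\tilde V_k-V_kQ\|_F$ never exceeds this value.
\end{IEEEproof}

The condition $\gamma\le\sigma\epsilon/(8R)$ is exactly that of \cite[Theorem 15]{HS}. The proviso for $k=1$, the case of a single cluster, is not stated there, but the error estimate alone is insufficient without it. Take $\sigma=\gamma=1$ and $\epsilon=8R$, and reconstruct the points $0,0,R$ on the line as $0,0,1$. As $R\to0$, the gap tends to $1$ and $v_1$ tends, up to sign, to a constant vector. Meanwhile $\tilde v_1$ is proportional to the fixed nonconstant vector with entries $\tilde D_i^{1/2}$.

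\section{An Extremal Example}\label{sec:ex}
The constant in Theorem~\ref{thm:main} is optimal even for affinity matrices, and even with the operator norm on the left. Place four points at the corners of a rectangle whose sides have Gaussian weights $w_1,w_2\in(0,1)$. Then
\[
A=\frac1{1+w_1}\begin{pmatrix}1&w_1\\w_1&1\end{pmatrix}\otimes\frac1{1+w_2}\begin{pmatrix}1&w_2\\w_2&1\end{pmatrix}.
\]
Its eigenvalues are $1,a_1,a_2,a_1a_2$, where $a_l=(1-w_l)/(1+w_l)$ can take any value in $(0,1)$. The corresponding orthonormal eigenvectors $h_0,h_1,h_2,h_3$ do not depend on the side lengths.

For small $t>0$, choose $(a_1,a_2)=(3t,t)$ for $A$ and $(a_1,a_2)=(2t-t^2,2t+t^2)$ for $\tilde A$. With $k=2$ and $\alpha=2t$, both hypotheses of \eqref{eq:HS} hold, and
\[
V_2=[h_0,h_1],\qquad\tilde V_2=[h_0,h_2],\qquad\|A-\tilde A\|_F=\sqrt2\,t+O(t^2).
\]
For every orthogonal $Q$, the second column of $\tilde V_2-V_2Q$ is a difference of two orthogonal unit vectors. Thus $\|\tilde V_2-V_2Q\|_2\ge\sqrt2$, while the bound of Theorem~\ref{thm:main} is $\sqrt2+O(t)$.

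In the same example $\|P-\tilde P\|_F=\sqrt2$, whereas \cite[Corollary 4]{HS} would bound this quantity by $1+O(t)$. That corollary becomes correct when its constant $\sqrt2$ is replaced by $2$, by \eqref{eq:sum} and the identity $\|P-\tilde P\|_F^2=2k-2\|C_{11}\|_F^2=2b^2$.

\end{document}
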